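# The Error Exponent of Distributed Testing Against Independence with Perfect Privacy Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer describes a memoryless source to a detector, which tests whether that source is independent of its own. The description should not inform the detector about a private sequence correlated with the observer's data. Sreekumar, Cohen and Gündüz found a single-letter rate-error exponent-equivocation region when privacy is required under the null hypothesis alone. They left open the case in which it is required under both hypotheses. We prove that this problem has no single-letter or finite-letter solution with computable cardinality bounds. The obstruction is present even at unlimited rate and perfect privacy: no algorithm approximates the optimal error exponent there to within one bit. This holds for every fixed bound on the type I error probability, and also when that probability must vanish. We construct sources on which any sufficiently good private code must pair up bits of different samples. Privacy then forces the resulting graph to satisfy local rules whose satisfiability is undecidable.

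## I. Introduction

A user who sends data to a service often wants it to reach one conclusion and learn nothing sensitive along the way. Sreekumar, Cohen and Gündüz [1] modelled this as distributed hypothesis testing (DHT) with a privacy constraint. An observer sends a message about $U^n$ to a detector, which holds $Y^n$ and must decide between two joint laws. A private sequence $S^n$ is to remain hidden from the detector. The observer does not know which hypothesis is true, so the model has an equivocation constraint for each.

For testing against conditional independence (TACI), the optimal trade-off was found in [1] when the constraint under the alternative is dropped. A formula with both constraints had been announced in [2]. However, [1, Section IV-A] reports an error in its converse and poses the characterization as an open problem. An example in [1] also shows that a positive exponent can coexist with perfect privacy under both hypotheses, which raises the question of how large that exponent can be.

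We show that neither question has a computable answer, even for testing against independence (TAI).

### A. Background

Without privacy, the optimal exponent has a single-letter expression, due to Ahlswede and Csiszár [3] for TAI and to Rahman and Wagner [4] for TACI. A model with a separate privacy mechanism is studied in [5]. Secrecy of $U^n$ itself against an eavesdropper is treated in [6] and [7], and [7] states a single-letter region for TAI with constraints under both hypotheses. In [1] the protected sequence is latent. This brings in three different channels with input $U$, as in the entropy characterization problem of [8, Ch. 15].

Uncomputability of capacity is known for channels with memory [9], and Agarwal [10] used undecidability to exclude finite-letter formulas for such channels. Xiao [11] recently proved that quantum capacity is uncomputable. Wydaeghe [12] did the same for Gaussian networks, and reviews related results for discrete relay and interference channels. The problem treated here has one encoder, one decoder, a classical memoryless source and a noiseless link.

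### Main Contributions

1. Theorem 8 reduces the halting problem to the achievability of a given exponent under perfect privacy.
2. Theorem 9 deduces that this exponent is uncomputable and that the region of [1] has no finite-letter characterization. This settles the open problem of [1] in the negative.
3. Proposition 12, the main tool, extracts a finite graph from an arbitrary code of any blocklength. It assumes neither linearity nor any other structure.

Section II gives the model and supporting results. Section III states the theorems and defines the sources. Achievability is proved in Section IV and the converse in Section V. Section VI concludes, and the longer proofs are in the appendices.

## II. Preliminaries

### A. Notations

Logarithms are to base 2, and $h$ is the binary entropy function. Bits are added modulo 2. In means, variances and covariances they are regarded as $\pm1$-valued. We write $s_K=(s_i)_{i\in K}$.

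Many of our variables are strings of bits read at random places. The *selection variables*, which specify these places, are independent of the bit values. The *deficiency* of such a string $Z$ given $V$ is
$$\Delta(Z|V):=\mathbb E[\text{length of }Z]-H(Z|V),$$
where the entropy is also conditioned on all selection variables. Deficiency is nonnegative and obeys the chain rule. Moreover,
$$\Delta(Z|V,V')=\Delta(Z|V)+I(Z;V'|V).$$
It therefore increases with both arguments and is superadditive in $Z$.

### B. Problem formulation

An *instance* is a pair of rational probability distributions on finite alphabets,
$$H_0:\ P_{SUY},\qquad H_1:\ Q_{SUY}=Q_{S|UY}P_UP_Y .$$
This is the TACI model of [1] with constant side information. The sequences $(S^n,U^n,Y^n)$ are i.i.d. under either hypothesis. The observer forms $M$ from $U^n$, and the detector decides from $(M,Y^n)$. Both may randomize. Let $\alpha_n$ and $\beta_n$ be the type I and type II error probabilities.

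**Definition 1.** For $\epsilon\in(0,1)$, $\mathcal R_e(\epsilon)$ is the closure of the set of tuples $(R,\kappa,\Lambda_0,\Lambda_1)$ for which, for all large $n$, there is a code with at most $2^{nR}$ messages and
$$\alpha_n\le\epsilon,\quad \beta_n\le2^{-n\kappa},\quad H_P(S^n|M,Y^n)\ge n\Lambda_0,\quad H_Q(S^n|M,Y^n)\ge n\Lambda_1 .$$
Put $\mathcal R_e(0):=\bigcap_{\epsilon>0}\mathcal R_e(\epsilon)$. The *perfect-privacy exponent* is
$$\kappa^*(\epsilon):=\sup\{\kappa:(R,\kappa,H_P(S|Y),H_Q(S|Y))\in\mathcal R_e(\epsilon)\text{ for some }R\}.$$

These are the regions of [1], measured in bits.

**Definition 2.** A *finite-letter characterization* of $\mathcal R_e(\epsilon)$ is an algorithm that maps each instance to a finite probability simplex and finitely many computable continuous functions $f_l$ with the following property. A tuple $\mathbf r$ lies in $\mathcal R_e(\epsilon)$ if and only if some $p$ in the simplex satisfies $f_l(\mathbf r,p)\ge0$ for all $l$.

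This covers the usual formulas built from information quantities and Markov conditions. They may use any computable number of letters and auxiliary variables, provided the cardinality bounds are computable.

### C. Relation to Previous Work

The closest work in method is Xiao's [11]. It also starts from the subgroup tests of [13], [14] and lets the blocklength supply the set on which permutations act. It recovers a matching by differentiating entropies with respect to sampling densities and using the fourth-order term of the binary entropy. Step 2 of Appendix C uses the same strategy. Controlling pairwise correlations by revealing random coordinates is an older idea [16].

The entropy difference in [11] is nonadditive because its signals do not commute. A difference of two classical output entropies single-letterizes, as [11] notes, so a different mechanism is needed here. We obtain it from the interaction of the two privacy constraints. The new ingredients are the source in Example 1, the converse that forces its pairing structure, and the use of privacy to enforce rules on the resulting graph.

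### D. Supporting Results

A *subgroup test* consists of words $w_1,\dots,w_m$ in finitely many generators and their inverses, together with a set $\mathcal D\subseteq\{0,1\}^m$. A *finite action* assigns to each generator a permutation of a common nonempty finite set. A point $x$ *passes* if $(\mathbb 1(w_lx=x))_{l\le m}\in\mathcal D$.

The following result of Bowen, Chapman, Lubotzky and Vidick strengthens $\mathrm{MIP}^*=\mathrm{RE}$ [15]. We have merged their finitely many challenges into one by conjunction.

**Theorem 3** ([13, Theorems 7.3 and 7.4], [14, Theorem 2.31]). *From a Turing machine one can compute a subgroup test with the following properties. If the machine halts, every point of some finite action passes. Otherwise there is $\lambda>0$ such that at least a fraction $\lambda$ of the points fail in every finite action.*

We need a version in terms of graphs.

**Definition 4.** A *pattern system* consists of a finite directed multigraph $\mathsf G$ without isolated vertices, possibly with loops, and a finite list of patterns.

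- The vertices of $\mathsf G$ are called *sorts*. Each edge has two *ends*, a tail and a head. The end opposite to $e$ is $\bar e$.
- A *pattern* is a finite tree with at least one edge, together with a graph map to $\mathsf G$ that sends distinct ends at a vertex to distinct ends.
- A *lift* of degree $m$ has $m$ copies of each sort. For each edge it joins the copies of the tail sort to those of the head sort by a bijection.
- A *defect* of a lift is an edge joining a copy to itself, or a lifting of a pattern that is injective on vertices.

A lifting of a pattern is determined by the image of any one vertex. Hence each edge of a lift lies in a bounded number of liftings.

**Lemma 5.** *From a Turing machine one can compute a pattern system with the following properties. If the machine halts, some lift has no defect. Otherwise there is $\lambda>0$ such that every lift of any degree $m$ has at least $\lambda m$ defects.*

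The proof is in Appendix A. The next two lemmas are proved in Appendix B. For bits $\xi,\xi'$, put
$$\Gamma(\xi;\xi'):=\sqrt{\operatorname{Var}\xi}-\mathbb E\sqrt{\operatorname{Var}(\xi|\xi')}\ \ge0 .$$

**Lemma 6.** *There is a function $\zeta$, with $\zeta(\eta)\to0$ as $\eta\to0$, such that the following hold for all bits $\xi,\xi'$ with covariance $V$ and all small $\eta>0$.*

*(a) $(\mathbb E\xi)^2\le2(1-H(\xi))$ and $V^2/2\le I(\xi;\xi')\le 2V^2/(\operatorname{Var}\xi\operatorname{Var}\xi')$.*

*(b) If $\operatorname{Var}\xi\le\eta$, then $I(\xi;\xi')\le\zeta(\eta)\,\Gamma(\xi;\xi')$.*

*(c) If $|\mathbb E\xi|,|\mathbb E\xi'|\le\eta$, then $I(\xi;\xi')\le(1+\zeta(\eta))V^2-\frac14V^2(1-V^2)$.*

**Lemma 7.** *Let $(\xi_i)_{i\in\mathcal I}$ and $(\xi'_j)_{j\in\mathcal J}$ be bits, and let $m=\min(|\mathcal I|,|\mathcal J|)$. Let $\sigma^2$ and $\sigma'^2$ be the sums of squared off-diagonal entries of the covariance matrices of the two families. Then*
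$$\sum_{i,j}\operatorname{Cov}(\xi_i,\xi'_j)^2\le(\sqrt m+\sigma)(\sqrt m+\sigma').$$

## III. Main Results

**Theorem 8.** *From a Turing machine one can compute an integer $b_0$ and, for each integer $b\ge b_0$, an instance and a rational number $\kappa_b>0$ with the following properties.*

*(i) If the machine halts, then for every $b\ge b_0$,*
$$(\log|\mathcal U|,\ \kappa_b,\ H_P(S|Y),\ H_Q(S|Y))\in\mathcal R_e(0).\tag{1}$$

*(ii) If it does not halt, then for all sufficiently large $b$ we have $\kappa^*(\epsilon)<\kappa_b$ for every $\epsilon\in[0,1)$.*

Parts (i) and (ii) are proved in Sections IV and V.

**Theorem 9.** *Fix $\epsilon\in[0,1)$.*

*(a) No algorithm lists, for every instance, rational upper bounds on $\kappa^*(\epsilon)$ whose infimum is $\kappa^*(\epsilon)$.*

*(b) No algorithm approximates $\kappa^*(\epsilon)$ to within one bit for every instance.*

*(c) $\mathcal R_e(\epsilon)$ has no finite-letter characterization.*

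*Proof.* Suppose the algorithm in (a) exists. Run it in parallel for all $b\ge b_0$, and stop when it prints a bound below $\kappa_b$. By Theorem 8, this procedure stops exactly when the machine does not halt. That is impossible.

Taking blocks of $m$ samples as letters multiplies $\kappa^*(\epsilon)$ by $m$. An algorithm as in (b) would therefore give approximations within $1/m$ for every $m$, contradicting (a).

For (c), let $\mathbf r$ be the tuple in (1). The computable number $\max_p\min_lf_l(\mathbf r,p)$ is negative exactly when $\mathbf r\notin\mathcal R_e(\epsilon)$. Negativity can be verified in finite time, so a search over $b$ would again recognize the machines that do not halt. ∎

We now define the instances. Take the pattern system of Lemma 5. Assign a *weight* $\omega_f$ to each edge $f$ of each pattern. Assign a weight $\omega_{\{e,e'\}}$ to each unordered pair of ends of $\mathsf G$ with $e'\ne\bar e$, allowing $e'=e$. All weights are distinct odd integers, each at least 3.

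Put $\delta:=2^{-b}$. Give each end $b$ numbered *ports*. Let $d_v$ be the number of ports at sort $v$, and let $\bar d$ be its average over the sorts. Choose $b_0$ larger than every weight and such that $2\delta d_v\le1/2$ for all $v$ and all $b\ge b_0$. Set
$$\kappa_b:=\delta^2\bar d/2 .$$

**The observer's source.** $U$ consists of a uniformly random sort $v$ and, for each port $j$ at $v$, three independent uniform bits
$$X_j=(s_j,g_j^1,g_j^2).$$
We call $s_j$ the *private bit*, $g^1_j$ and $g^2_j$ the *shares*, and $r_j^k:=(s_j,g_j^k)$ the *rows*. We also write $x_j:=g_j^1$.

**The detector's source.** Under $H_0$, $Y$ contains $v$ and at most one row, with its name. Each row is revealed with probability $\delta$. The port of the revealed row is *selected*. If no row is revealed, the sample is *inactive*.

**The private part under $H_1$.** Here $S=B$, where $B$ contains $v$ and at most one triple $X_j$, with its name. Each triple is revealed with probability $\delta$. The pair $(B,U)$ is independent of $Y$, so the leakage under $H_1$ is $I(M;B^n)$.

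**The private part under $H_0$.** Here $S$ contains the private bits of all unselected ports. If the sample is inactive, $S$ also contains the description and value of one *check*. The types of check available at sort $v$ are as follows.

- **(C1)** For each tail end $e$ at $v$: the $b-1$ sums $x_j+x_{j'}$ over consecutive ports of $e$. These determine the parity of the $x_j$ on every even subset of $e$.
- **(C2)** For each end $e$ at $v$ and each end $e'\ne\bar e$ of $\mathsf G$: the parity of the $x_j$ on a set of $\omega_{\{e,e'\}}$ ports of $e$.
- **(C3)** For each pattern vertex $y$ mapped to $v$: the parity of the $x_j$ on a set made up of $\omega_f$ ports from the corresponding end, for each pattern edge $f$ at $y$.

The type is drawn uniformly, and then the set is drawn uniformly. The number of types does not depend on $b$.

**Remark 10.** One can also arrange $P_S=Q_S$. Give $S$ two components, one for each construction above, and under each hypothesis fill the unused component with an independent sample of its marginal law. Neither leakage changes.

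## IV. Achievability with Perfect Privacy

The code gains its exponent by pairing ports of different samples.

**Example 1.** For ports $i,j$ of different samples, form the three-bit *syndrome*
$$c_0=g_i^1+g_j^1,\qquad c_1=s_i+g_j^1+g_j^2,\qquad c_2=s_j+g_i^1+g_i^2 .$$
It is independent of $X_i$ alone and of $X_j$ alone. The combinations $c_1$, $c_2$ and $c_1+c_2$ each involve both shares of some port. The other four nonzero combinations are
$$g_i^1+g_j^1,\qquad s_i+g_i^1+g_j^2,\qquad s_j+g_i^2+g_j^1,\qquad s_i+s_j+g_i^2+g_j^2.\tag{2}$$
Thus any row of $i$ and any row of $j$ together determine exactly one bit of the syndrome. The information about the syndrome in $Y^n$ is $4\delta^2$, whereas that in $B^n$ is only $3\delta^2$.

In a lift, *match* the equally numbered ports at the two ends of each edge.

**Lemma 11.** *In a lift without defects, let each vertex pick the empty set, a single port, or the support of a nonzero parity determined by one of its checks. If the union of the picks is a union of matched pairs, then no pick is of the third kind.*

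*Proof.* The two ends of each edge of the lift contain equally many picked ports. A pick of type (C1) has positive even size in a tail end, while every pick meets a head end in a set that is empty or of odd size. So (C1) does not occur. The size $\omega_{\{e,e'\}}$ can occur only in the ends $e$ and $e'$, and $\bar e$ is neither. So (C2) does not occur.

Suppose some vertex picks a set of type (C3) for the pattern vertex $y$. For each pattern edge $f=yy'$, the corresponding neighbour has $\omega_f$ picked ports in the opposite end. It must therefore pick a set for $y'$. Continuing through the tree gives a lifting of the pattern. A picked set identifies its pattern vertex, so the lifting is injective. This is a defect, a contradiction. ∎

*Proof of Theorem 8(i).* Take a lift without defects, of degree $m$, and a small $\gamma>0$. Let $\mathcal V$ be the set of sorts. With probability tending to one, each sort occurs often enough to fill $\lfloor(1-\gamma)n/(m|\mathcal V|)\rfloor$ disjoint copies of the lift. Assign samples to vertices by a fixed rule that depends only on the sorts.

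Let $N_0$ be the number of ports used, so that $N_0/n\to(1-\gamma)\bar d$. Let $Z$ consist of the syndromes of all $N_0/2$ matched pairs. If the copies cannot be filled, let $Z$ consist of fresh uniform bits. In both cases $Z$ is uniform given the sorts.

**Privacy under $H_0$.** Fix the sorts and the selection variables. Everything is then linear in uniform bits. Consider a linear combination of the bits of $Z$ that is also a combination of the bits of $(Y^n,S^n)$. The latter bits involve at most one share of any port. So on each matched pair the combination is zero or one of the forms in (2).

The ports whose shares appear therefore form a union of matched pairs. By Lemma 11, no check contributes. All these ports are thus selected, and by (2) the combination is a function of $Y^n$. Hence
$$I_P(Z;S^n|Y^n)=0,$$
and the same holds for every function of $Z$.

**Encoding and privacy under $H_1$.** Let $\mathcal L_Y$ and $\mathcal L_B$ be the spaces of linear functionals of $Z$ determined by $Y^n$ (under $H_0$) and by $B^n$. By Example 1 and Hoeffding's inequality over the copies,
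$$\dim\mathcal L_Y\ge(2-\gamma)\delta^2N_0,\qquad \dim\mathcal L_B\le(\tfrac32+\gamma)\delta^2N_0,$$
except with exponentially small probability.

The observer sends $M=\Phi Z$, where $\Phi$ is a linear surjection whose kernel has dimension $k=\lceil(\frac32+2\gamma)\delta^2N_0\rceil$. The rate is at most $\log|\mathcal U|$. If the kernel is uniformly random, a given nonzero functional of $Z$ is a functional of $M$ with probability at most $2^{-k}$. A union bound over $\mathcal L_B$ shows that some fixed $\Phi$ gives $I(M;B^n)\to0$.

**Decoding.** From $Y^n$, the detector finds the functionals of $M$ that lie in $\mathcal L_Y$. It accepts $H_0$ if they form a space of dimension at least $\ell:=(2-\gamma)\delta^2N_0-k$ and their values agree with $M$. Then $\alpha_n\to0$. Under $H_1$, $M$ is uniform and independent of $Y^n$, so $\beta_n\le2^{-\ell}$. Letting $\gamma\to0$ proves (1). ∎

## V. The Converse

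**Proposition 12.** *Fix a pattern system and $\lambda>0$. The following holds for all sufficiently large $b$. Let $v^n$ be a sequence of sorts whose frequencies are within $\delta$ of uniform, with $N$ ports in total. Let $X^N$ have an arbitrary law, and generate $(Y^n,S^n)$, as under $H_0$, and $B^n$ through the channels of Section III. If*
$$\Delta(S^n|Y^n)\le\delta^3N,\qquad \Delta(Y^n)-\Delta(B^n)\ge(\delta^2/2-\delta^3)N,\tag{3}$$
*then some lift, of some degree $m$, has fewer than $\lambda m$ defects.*

The proof is in Appendix C.

*Proof of Theorem 8(ii).* It suffices to treat $\epsilon>0$. Take $\lambda$ from Lemma 5 and $b$ as in Proposition 12, and suppose that $\kappa^*(\epsilon)\ge\kappa_b$. For every $\gamma>0$ and all large $n$, there is then a code with $\alpha_n\le\epsilon$, with $\beta_n\le2^{-n(\kappa_b-\gamma)}$, and with both leakages at most $n\gamma$. In this proof, implied constants may depend on $b$ and $\epsilon$.

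Put $c=(1-\epsilon)/3$. Let $\mathcal A_m$ be the set of $y^n$ on which message $m$ is accepted with probability at least $c$. Then
$$\mathbb P_P(Y^n\in\mathcal A_M)\ge2c,\qquad \mathbb E\,P_Y^n(\mathcal A_M)\le\beta_n/c.$$
Let $\Xi$ indicate that $P^n_{Y|U}(\mathcal A_M|U^n)\ge c$ and that the sort frequencies are within $\gamma$ of uniform. For large $n$, $\mathbb P(\Xi=1)\ge c/2$. Appending $\Xi$ to $M$ raises each leakage by at most one bit.

By Markov's inequality, there is an $m$ such that the law $\tilde P$ of $U^n$ given $\{M=m,\Xi=1\}$, extended through the channels, satisfies
$$D(\tilde P_{S^n|Y^n}\|P^n_{S|Y}|\tilde P_{Y^n})=O(n\gamma),\qquad D(\tilde P_{B^n}\|P_B^n)=O(n\gamma),\qquad P^n_Y(\mathcal A_m)=O(\beta_n).$$

By the blowing-up lemma [8, Ch. 5], a Hamming neighbourhood of $\mathcal A_m$ of radius $o(n)$ has probability tending to one under $P^n_{Y|U}(\cdot|u^n)$, uniformly on the support of $\tilde P$. Its $P_Y^n$-probability is at most $2^{o(n)}P^n_Y(\mathcal A_m)$. Data processing gives
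$$D(\tilde P_{Y^n}\|P_Y^n)\ge n(\kappa_b-\gamma)-o(n).$$

Both $Y^n$ and $B^n$ contain the sorts, whose divergence cancels in the difference of the two divergences. Given the sorts, the selection variables have the same law under $\tilde P$ as under the reference measure, and the reference bits are uniform. The conditional divergences are therefore deficiencies. Averaging over the sorts under $\tilde P$,
$$\mathbb E\,\Delta(S^n|Y^n)=O(n\gamma),\qquad \mathbb E[\Delta(Y^n)-\Delta(B^n)]\ge n(\kappa_b-O(\gamma)).$$

Since $\Delta(Y^n)\le2n$, some $v^n$ in the support has $\Delta(S^n|Y^n)\le n\sqrt\gamma$ and $\Delta(Y^n)-\Delta(B^n)\ge n(\kappa_b-O(\sqrt\gamma))$. It has $N=n(\bar d+O(\gamma))$ ports. For small $\gamma$ this gives (3), and Proposition 12 contradicts Lemma 5. ∎

## VI. Conclusions

With vanishing type I error, TAI has a single-letter solution when privacy is imposed under the null hypothesis alone [1]. We have shown that imposing it under the alternative as well rules out every computable characterization, and even every computable sequence of upper bounds converging to the perfect-privacy exponent.

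The theorems concern algorithms and formulas that work for all finite alphabets. They do not exhibit one source whose exponent is a noncomputable number. Nor do they exclude formulas with unbounded auxiliary alphabets, in the sense of [18]. It would be of interest to determine which relations between $P_{SUY}$ and $Q_{SUY}$ restore computability.

## Appendix A: Proof of Lemma 5

**Clauses.** Start from the test in Theorem 3, and add generators $c_1,\dots,c_m$. For each $\beta\notin\mathcal D$, form the *clause*
$$\{w_l:\beta_l=0\}\cup\{c_l^{-1}w_l:\beta_l=1\}.$$
A point *satisfies* a clause if some word in the clause fixes it. A point that is moved by every $c_l$ and satisfies every clause passes the test. Now replace each original generator by a product of two new ones. Pad all words with $c_1c_1^{-1}$, so that they have length at least two.

Suppose every point of some action passes. Act on two copies of the underlying set, and let $\iota$ exchange the copies. Factor each original generator as $g=(g\iota)\iota$. Let $c_l$ agree with $w_l$ on the points that $w_l$ moves, and with $\iota$ elsewhere. Then no generator has a fixed point. The word $c_l^{-1}w_l$ fixes exactly the points moved by $w_l$, so every point satisfies every clause.

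**The graph.** The graph $\mathsf G$ has a hub, with one loop for each generator. Each clause has a root. Each word in the clause has a directed cycle through that root, otherwise on new vertices, whose edges spell the word in the order in which its letters act. Every vertex other than the hub is joined to the hub by a *spoke*. In a lift, we identify the copies of all sorts along the spokes. The loops then define an action.

**The patterns.** There are two kinds.

1. For each cycle edge $v\to v'$ with letter $c$, take the path that follows this edge, the spoke to the hub, the loop in the direction $c^{-1}$, and the spoke to $v$. A lifting fails to be injective exactly when its loop step is a fixed point, or the cycle edge agrees with $c$ at the starting point.
2. For each clause, take the union of its cycles and split one non-root vertex of each cycle into two leaves. A lifting rooted at $x$ fails to be injective exactly when one of the cycles lifts to a closed cycle through $x$.

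If the machine halts, the action constructed above gives a lift without defects. Conversely, suppose a lift of degree $m'$ has at most $\lambda m'$ defects. Then each generator has at most $\lambda m'$ fixed points, and each cycle edge agrees with its letter at all but $O(\lambda m')$ points. Hence all but $O(\lambda m')$ points satisfy every clause and pass the test. If the machine does not halt, Theorem 3 excludes this for small $\lambda$. ∎

## Appendix B: Proofs of Lemma 6 and Lemma 7

**Lemma 6.** Part (a) follows from Pinsker's inequality and from $D\le\chi^2/\ln2$, since $\chi^2=V^2/(\operatorname{Var}\xi\operatorname{Var}\xi')$ for two bits.

For (b), let $p<1/2$ be the probability of the rarer value of $\xi$, and let $q$ be its conditional probability given $\xi'$. Write $\bar p=1-p$ and $\bar q=1-q$. The two-point logarithmic Sobolev inequality [17, Theorem A.2] states that
$$D(q\|p)\le\frac{\log(\bar p/p)}{1-2p}\big(\sqrt{q\bar p}-\sqrt{p\bar q}\big)^2 .$$
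The square has expectation $\sqrt{p\bar p}\,\Gamma(\xi;\xi')$. The resulting coefficient of $\Gamma$ tends to zero with $p$.

For (c), the ratio $I(\xi;\xi')/V^2$ extends continuously to the compact set of joint laws with both means in $[-\frac12,\frac12]$. When both means vanish,
$$I(\xi;\xi')=\sum_{k\ge1}\frac{V^{2k}}{2k(2k-1)\ln2}.$$
The coefficients sum to one, and the first is below $3/4$. So the series is at most $\frac34V^2+\frac14V^4$. Uniform continuity gives (c). ∎

**Lemma 7.** Let $\tau_k$, $k\le m$, be the singular values of the cross-covariance matrix, with orthonormal singular vectors $a_k$ and $a_k'$. Let $e_k$ and $e'_k$ be the quadratic forms of the two off-diagonal parts at $a_k$ and $a_k'$. All variances are at most one, so Cauchy–Schwarz gives $\tau_k^2\le(1+e_k)(1+e_k')$. Also $\sum e_k^2\le\sigma^2$ and $\sum e_k'^2\le\sigma'^2$. Summing over $k$ and applying Cauchy–Schwarz again proves the bound. ∎

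## Appendix C: Proof of Proposition 12

In this appendix, implied constants depend only on the pattern system. The notation $o(\cdot)$ refers to $b\to\infty$, uniformly in $n$ and in the law of $X^N$. "With high probability" (w.h.p.) means with probability $1-o(1)$, and "nearly" means up to $o(1)$ in total variation. Put
$$\theta:=b^{-1/3},\qquad L:=2\delta N,$$
and note that $N=\Theta(bn)$. We write $i\nsim j$ when the ports $i$ and $j$ belong to different samples.

Step 1 shows that (3) makes several entropy inequalities almost tight. Step 2 deduces that the sum of the shares of a typical port is the private bit of another port. Step 3 shows that the shares of the two ports are also tied. Step 4 builds the lift.

Let $\Omega$ be the set of selected ports, so that $\mathbb E|\Omega|=L$. For $j\in\Omega$, let $z_j$ be the share that $Y^n$ does not reveal. Give the elements of $\Omega$ independent uniform marks in $[0,1]$, and let $T_u$ be the set with mark at most $u$.

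For $u+w\le1$, the observation $O_{u,w}$ reveals $X_j$ for $j\in T_u$, nothing for marks above $1-w$, and the row seen by $Y^n$ otherwise. At any one sample it thus reveals a given row alone with probability $\delta(1-u-w)$, and a given triple with probability $2\delta u$. In particular, $O_{0,0}=Y^n$, and $O_{1/2,1/2}$ is the same channel as $B^n$. A superscript $-j$ removes the sample containing port $j$. An observation includes the names of the bits it reveals.

Let $K$ contain each port independently with probability $\rho$. Define
$$F(u,w,\rho):=\sum_i\Delta(s_i|O^{-i}_{u,w},s_{K\setminus\{i\}}),$$
$$C(u,w,\rho):=\delta\sum_{j,k}\Delta(g_j^{3-k}|r_j^k,O^{-j}_{u,w},s_K),$$
$$A(t):=\sum_jI(g_j^1;g_j^2|s_j,O^{-j}_{t,t}).$$
Both $F$ and $C$ are nondecreasing in $u$ and $\rho$, and nonincreasing in $w$.

### Step 1: Entropy estimates

For any $V$,
$$\Delta(r_j^1|V)+\Delta(r_j^2|V)-\Delta(X_j|V)=\Delta(s_j|V)-I(g^1_j;g^2_j|s_j,V).$$
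The quantity $\Delta(O_{t,t})$ is affine in the selection probabilities of each sample. Differentiating it and using this identity gives
$$\Delta(Y^n)-\Delta(B^n)=2\delta\int_0^{1/2}[F(t,t,0)-A(t)]\,dt.\tag{4}$$

Next we show that
$$(1-2\delta)\int_\rho^1F(u,0,\rho')\,d\rho'+\Delta(z_{T_u}|Y^n,s_K)+H(z_{T_u}|Y^n,s^N)\le uL+\delta^3N.\tag{5}$$
Expand $\Delta(s_{(\Omega\cup K)^c}|Y^n,s_K,z_{T_u})$ by the chain rule, in the order in which ports enter $K$ as $\rho$ grows. The event $i\notin\Omega$ has probability $1-2\delta$ and is independent of the selections at other samples. So this deficiency is at least the first term of (5). By (3), it is at most $\delta^3N+I(z_{T_u};s^N|Y^n,s_K)$. This mutual information equals $uL$ minus the second and third terms of (5), which proves (5).

Taking $\rho=0$ in (5) gives $F(t,t,0)\le tL+c\delta L$ for an absolute constant $c$. By (3) and (4),
$$\int_0^{1/2}\big[(tL+c\delta L-F(t,t,0))+A(t)\big]dt=O(\delta L),$$
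and both summands are nonnegative. Every subinterval of $[0,\frac12]$ of length $\ell$ therefore contains a point $t$ with
$$F(t,t,0)\ge tL-O(\delta L/\ell),\qquad A(t)=O(\delta L/\ell).\tag{6}$$

Apply (6) on $[u-\sqrt\delta,u]$. With monotonicity, this gives the lower bound in
$$F(u,w,\rho)=uL+O(\sqrt\delta L)\qquad\text{for } w+\sqrt\delta\le u\le\tfrac12,\ \ \rho\le\tfrac12.\tag{7}$$
The upper bound follows from the lower bound, because (5) gives $\frac12F(u,0,0)+\frac12F(u,0,\frac12)\le uL+O(\delta L)$.

Now choose $t'\in[\frac38,\frac12]$ by (6), and take $u=t'$ in (5). The second and third terms of (5) are then $O((\rho+\delta)L)$, and the third does not depend on $\rho$. By the chain rule in the order of the marks, the second equals $\int_0^{t'}C(u,0,\rho)\,du$. Hence, for $u\le\frac13$,
$$C(u,w,\rho)=O((\rho+\delta)L),\qquad H(z_{T_u}|Y^n,s^N)=O(\delta^2N).\tag{8}$$
In particular, for $u\le\frac13$,
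$$\sum_j\Delta(g_j^1,g_j^2|s_j,O^{-j}_{u,w},s_K)\le C(u,w,\rho)/\delta=O((\rho+\delta)N).\tag{9}$$

### Step 2: Sums of shares are private bits of other ports

From now on, draw the parameters independently and uniformly from
$$w\in[\theta,2\theta],\qquad u\in[3\theta,4\theta],\qquad \rho\in[\theta^2,2\theta^2].$$
Put $\mathcal P:=(O_{u,w},s_K)$. Let $\mathcal I$ be the set of ports outside $K$ in samples where $O_{u,w}$ reveals nothing. Let $\mathcal J$ be the set of ports at which it reveals only a row. Write $I_{\mathcal P}$ and $\Gamma_{\mathcal P}$ for quantities computed under the conditional law given the value of $\mathcal P$. Let $V_{ij}$ be the covariance of $s_i$ and $z_j$ under that law.

Differentiation gives
$$\partial_uF=\delta\sum_{i\nsim j}\sum_kI(s_i;g_j^{3-k}|r_j^k,O^{-ij}_{u,w},s_{K\setminus\{i\}}),$$
$$-\partial_wF=\delta\sum_{i\nsim j}\sum_kI(s_i;r_j^k|O^{-ij}_{u,w},s_{K\setminus\{i\}}),$$
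$$\partial_\rho F=\sum_{i\ne i'}I(s_i;s_{i'}|O^{-i}_{u,w},s_{K\setminus\{i,i'\}}),$$
$$\partial_uC=\delta^2\sum_{j\nsim j'}\sum_{k,k'}I(g_j^{3-k};g_{j'}^{3-k'}|r_j^k,r_{j'}^{k'},O^{-jj'}_{u,w},s_K).$$
By (7) and (8), the first has average $L+o(L)$ over the parameters, and the other three have average $o(L)$.

For $i\nsim j$, the event that $i\in\mathcal I$ and that $j\in\mathcal J$ with a given row has probability $(1-o(1))\delta$. It is independent of $X^N$ and of the remaining selections. Treating the other derivatives in the same way, we obtain
$$\mathbb E\sum_{\mathcal I\times\mathcal J}I_{\mathcal P}(s_i;z_j)=L+o(L),\tag{10}$$
$$\mathbb E\sum_{i\ne i'\in\mathcal I}I_{\mathcal P}(s_i;s_{i'})+\mathbb E\sum_{j\ne j'\in\mathcal J}I_{\mathcal P}(z_j;z_{j'})=o(L).$$
Since $\mathbb E|\mathcal J|\le L$, Lemmas 6(a) and 7 now give
$$\mathbb E\sum_{\mathcal I'\times\mathcal J'}V_{ij}^2\le\mathbb E\min(|\mathcal I'|,|\mathcal J'|)+o(L)\tag{11}$$
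for all subsets $\mathcal I'\subseteq\mathcal I$ and $\mathcal J'\subseteq\mathcal J$, which may depend on $\mathcal P$.

Define $\tilde F$ and $\tilde C$ by replacing each deficiency in $F$ and $C$ with $\mathbb E[1-\sqrt{\operatorname{Var}(\cdot|\cdot)}]$. By Lemma 6(a), in our parameter range $0\le\tilde F\le2F=O(\theta L)$ and $0\le\tilde C\le2C=O(\theta^2L)$. Differentiating as before,
$$\mathbb E\sum_{\mathcal I\times\mathcal J}[\Gamma_{\mathcal P}(s_i;z_j)+\Gamma_{\mathcal P}(z_j;s_i)]\le\mathbb E[\partial_u\tilde F+\partial_\rho\tilde C]=O(L).\tag{12}$$

Fix a small $\eta>0$, and divide the pairs in (10) into three classes.

- Pairs in which a conditional variance is at most $\eta$ contribute at most $\zeta(\eta)O(L)$, by Lemma 6(b) and (12).
- Of the remaining pairs, consider those in which a conditional mean exceeds $\eta$ in absolute value. The expected number of indices with such a mean is at most $2(F+C)/\eta^2=o(L)$. These pairs contribute $o(L)$, by Lemma 6(a) and (11).
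- Lemma 6(c) applies to all other pairs.

Let $b\to\infty$ and then $\eta\to0$. We obtain
$$L-o(L)\le\mathbb E\sum_{\mathcal I\times\mathcal J}\big[V_{ij}^2-\tfrac14V_{ij}^2(1-V_{ij}^2)\big].$$
With (11), this gives $\mathbb E\sum V_{ij}^2=L+o(L)$ and $\mathbb E\sum V_{ij}^2(1-V_{ij}^2)=o(L)$.

Let $\mathcal M$ be the set of pairs with $|V_{ij}|\ge\frac12$. The following counts are in expectation. The set $\mathcal M$ has $L+o(L)$ elements, and all but $o(L)$ of them have $|V_{ij}|=1-o(1)$. By (11), $\mathcal M$ meets at least $L-o(L)$ elements of each of $\mathcal I$ and $\mathcal J$. So all but $o(L)$ pairs of $\mathcal M$ share no index with another pair, and these pairs cover all but $o(L)$ elements of $\Omega$.

For every port $j$, put $\mathcal P_j:=(O^{-j}_{u,w},s_K,s_j)$. Call $i$ *eligible* for $j$ if $i\nsim j$ and $i\in\mathcal I$. Let $\pi(j)$ be an eligible port that maximizes the bias of $s_i+g_j^1+g_j^2$ given $\mathcal P_j$, if there is an eligible port. Break ties by a fixed rule, so that $\pi(j)$ is a function of $\mathcal P_j$.

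When $j\in\mathcal J$ with row $r_j^k$, the observation $\mathcal P$ is equivalent to $(\mathcal P_j,g_j^k)$. For a uniformly random $(j,k)$, the conditional law given $\mathcal P_j$ therefore has the following properties w.h.p.

- The pair $(g_j^1,g_j^2)$ is nearly uniform, by (9).
- Every eligible $s_i$ is nearly independent of each single share of $j$, by the bound on $\partial_wF$.
- For some eligible $i$, the bit $s_i+g_j^{3-k}$ is nearly constant given the actual value of $g_j^k$, by the structure of $\mathcal M$.

By the first two properties, $s_i+g_j^{3-k}$ is nearly uniform. It must then nearly always take the opposite value when $g_j^k$ takes its other value. Hence, for a uniformly random $j$, w.h.p.
$$s_{\pi(j)}+g_j^1+g_j^2\ \text{ is nearly constant given }\mathcal P_j.\tag{13}$$
It follows that $(\pi(j),j)\in\mathcal M$ for all but $o(L)$ elements of $\Omega$. Consequently,
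$$\pi\text{ is injective on }\Omega\text{ after deleting an expected }o(L)\text{ elements}.\tag{14}$$

### Step 3: The shares of $j$ and $\pi(j)$ are tied

Choose $t\in[\frac18,\frac14]$ by (6). Let $W$ be a version of $O_{t,t}$ built on the same $Y^n$ with fresh marks. Let $T$ be the set of ports that $W$ reveals in full, and let $E$ be the set of ports of inactive samples.

Together, $W$ and $O_{u,w}$ reveal $z_j$ on a random subset of $\Omega$ of density at most $t+4\theta\le\frac13$. By superadditivity and (3),
$$\mathbb E\sum_{i\in E\setminus K}\Delta(s_i|W,\mathcal P)\le(t+4\theta)L+\delta^3N.$$
By (6), $\mathbb E\sum_{i\in E\setminus K}\Delta(s_i|W)\ge tL-o(L)$. Subtracting,
$$\mathbb E\sum_{i\in E\setminus K}I(s_i;\mathcal P|W)=o(L).\tag{15}$$

Also $\sum_i\Delta(r_i^1|W^{-i})=O(L)$, by the upper bound on $F$ and by (9) with $\rho=0$. A law on four points with an atom below $1/8$ has deficiency bounded away from zero. Its atoms below $\eta$ have total mass at most $4\eta$. So, for $\eta\le1/8$,
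$$\mathbb E\,\#\{i\in E:\text{ the actual }r_i^1\text{ has probability below }\eta\text{ given }W\}=O(\eta L).\tag{16}$$

For $i\nsim j$, let $\mu_{ij}$ be the conditional law of $(g_j^1,g_j^2,r_i^1)$ given $(W^{-ij},s_j)$. Take $j$ uniformly at random, and put $i=\pi(j)$ and $\mu=\mu_{ij}$. With all variables at their actual values, we claim:

- **(α)** W.h.p., $\mu(s_i|g_j^1,g_j^2)=1-o(1)$.
- **(β)** $\mathbb P[\mu(g_j^1,g_j^2,r_i^1)<\eta^2]\le O(\eta)+o(1)$.
- **(γ)** W.h.p., the two shares of $j$ are nearly independent under $\mu(\cdot|r_i^1)$.

These statements do not involve the selection at the sample of $j$. To prove (α) and (β), we may therefore condition on $j\in T$, an event of probability at least $\delta/4$. W.h.p. $i\in E\setminus K$, and then $W$ is equivalent to $(W^{-ij},X_j)$. By (14), a random set of ports of expected size $\varepsilon L$ contains $i$ with conditional probability at most $O(\varepsilon)+o(1)$.

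By (13), the posterior of $s_i$ given $(W,\mathcal P)$ is w.h.p. concentrated at its actual value. By (15) and Pinsker's inequality, the posteriors given $(W,\mathcal P)$ and given $W$ nearly agree outside an expected $o(L)$ ports of $E\setminus K$. This proves (α).

For (β), factor the probability as $\mathbb P(g_j^1,g_j^2|W^{-j},s_j)\,\mathbb P(r_i^1|W)$. The first factor is below $\eta$ with probability at most $4\eta$. The second is controlled by (16).

For (γ), recall that $\pi(j)$ depends only on $\mathcal P_j$, and that $O_{u,w}$ reveals nothing at the sample of $i$. Condition on $X^N$, on $\mathcal P_j$, and on what $W$ reveals at all other samples. Then $W$ reveals exactly $r_i^1$ at that sample with probability at least $\delta w(1-2t)\ge\delta\theta/2$. On that event, the law of the shares given $(W^{-j},s_j)$ is $\mu(\cdot|r_i^1)$. Their expected mutual information under this law is therefore at most
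$$\frac{2A(t)}{\delta\theta N}=O(\delta/\theta)=o(1).$$
This proves (γ).

Let $c$ be the constant in (13). The objects $i$, $c$ and $\mu$ are functions of $(W^{-j},\mathcal P_j)$. Given that pair, the shares of $j$ are w.h.p. nearly uniform, by (9). So (α) and (13) hold w.h.p. for all four values of the shares, and
$$\mu(s_i+g_j^1+g_j^2\ne c)=o(1).$$
By (β), this remains true w.h.p. after conditioning $\mu$ on the actual $r_i^1$.

Under that conditional law, the shares have a nearly constant sum, and by (γ) they are nearly independent. Each share is therefore nearly constant. By (β), the constant is w.h.p. its actual value. Thus $x_j$ agrees w.h.p. with a function of $(W^{-j},\mathcal P_j,s_i,x_i)$.

Put $\mathcal G:=(W,\mathcal P,s^N)$. Every Boolean function of one bit is affine. Hence, for a uniformly random $j$, w.h.p.
$$x_j\ \text{ or }\ x_j+x_{\pi(j)}\ \text{ is nearly constant given }\mathcal G.\tag{17}$$

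### Step 4: Construction of the lift

Call a sample *free* if neither $W$ nor $O_{u,w}$ reveals anything in it. Given the parameters, $\mathcal G$ and $X^N$, the selections at the free samples are independent. Each free sample is inactive with probability at least $\frac12$. Each of its rows appears in $Y^n$ with probability between $\delta wt\ge\delta\theta/8$ and $2\delta$.

Let $k_0\ge4$ be a constant exceeding the sum of all weights. We use the following terms, all relative to the conditional law given $\mathcal G$.

- A bit is *predictable* if it takes one value with probability at least $0.9$.
- A port $j$ is *good* if $\pi(j)$ lies in a free sample and $x_j+x_{\pi(j)}$ takes one value with probability at least $1-0.1/k_0$.
- A port $j$ is *dead* if $x_j$ takes one value with probability at least $1-0.1/k_0$.

By (17), all but an expected $o(N)$ ports are good or dead. The sum of $x_j+x_{\pi(j)}$ over at most $k_0$ good ports is predictable.

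By (3) and (8),
$$\Delta(\text{all checks}\,|Y^n,\mathcal G)\le\delta^3N+H(\mathcal G|Y^n,s^N)=O(\delta^2N).\tag{18}$$
Expand the left side by the chain rule, taking the samples in uniformly random order. Fix $\mathcal G$, the order and the selections. Every term is nonnegative. By Fano's inequality, the term of a sample exceeds $1-h(0.1)>\frac12$ or equals $1-h(0.1)$ whenever a nonzero parity of its check can be guessed with probability $0.9$ from $\mathcal G$, $Y^n$ and the earlier checks. We use this twice.

First, call a free sample *exposed* if it is one of at most $k_0$ distinct free samples that have nonzero check parities, one at each sample, with a predictable sum. With probability at least $b^{-O(1)}$, all these samples use the required checks and the given sample comes last among them. By (18), the expected number of exposed samples is at most
$$b^{O(1)}\delta^2N=o(n).$$

Second, consider a tail end of a free sample that is not exposed. Because of (C1), it has at most one dead port, and $\pi$ is injective on its good ports. Call two of its good ports $j,j'$ a *split pair* if $\pi(j)\nsim\pi(j')$. Consider the event that:

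- the sample uses the check (C1) of this end;
- $Y^n$ reveals $r^1_{\pi(j)}$ and $r^1_{\pi(j')}$;
- $Y^n$ selects no other image of a good port of this end.

This event has probability at least a constant times $\delta^2\theta^2$, and on it $x_j+x_{j'}$ can be guessed. The events for different split pairs of one sample are disjoint. By (18), the expected number of split pairs is
$$O(N/\theta^2)=o(b^2n).$$

Call a sample *regular* if it is free and not exposed, and each of its tail ends has at least $0.99b$ good ports and fewer than $0.04b^2$ split pairs. The bounds above show that, for some value of $\mathcal G$, all but $o(n)$ samples are regular. Fix such a value.

Let $e$ be a tail end of a regular sample $a$. Since it has few split pairs, $\pi$ maps at least $0.9b$ of its good ports into one free sample $a'\ne a$. An end $e'\ne\bar e$ of $a'$ receives fewer than $\omega_{\{e,e'\}}$ of them, because otherwise two checks of type (C2) would expose $a$. For large $b$, the sample $a'$ therefore has the end $\bar e$, and this end receives at least $0.8b$ of the ports. Join $a$ to $a'$ by a copy of the corresponding edge of $\mathsf G$, and call this edge *genuine*.

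Two regular samples cannot be joined to the same end of $a'$. Their images would share two ports, and two checks of type (C1) would expose them. So the genuine edges over each edge of $\mathsf G$ form a partial bijection.

No injective lifting of a pattern consists only of genuine edges. Suppose one did. For each pattern edge $f$, choose $\omega_f$ good ports in its tail end that $\pi$ maps into its head end, and take their images as well. At each vertex of the lifting, the chosen ports form a set of type (C3). The parities of these sets have a predictable sum. This exposes every sample of the lifting, including the regular samples at the tails, which is a contradiction.

Finally, discard $o(n)$ samples so that every sort has the same number $m=\Theta(n)$ of samples. Complete the partial bijections arbitrarily. The resulting lift has $o(m)$ edges that are not genuine, and every defect uses one of them. Each edge lies in a bounded number of liftings, so there are $o(m)$ defects. For large $b$ this is fewer than $\lambda m$. ∎
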